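\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=0.92in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rad}{\mathfrak{r}}
\DeclareMathOperator{\Spec}{Spec}

\title{Uniform rationality of zero-padded rational varieties via Coupling Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variety is uniformly rational if each of its points has a Zariski neighborhood isomorphic to an open subset of affine space. Gromov asked in 1989 whether all smooth rational varieties have this property. We settle the stable form of the question, with two extra coordinates in every dimension: over any infinite field, if $X$ is smooth and $X\times\A^2$ is rational, then $X\times\A^2$ is uniformly rational. In particular, every smooth stably rational variety is stably uniformly rational. The charts are affine coupling flows with rational coefficients. They come from the zero-padding argument for the universality of invertible neural networks, with approximation along a divisor in place of approximation in $C^k$-norm. We also prove a parametric version over a discrete valuation ring. As an application, Gromov's question has a positive answer for all rational vector bundles and projectivized vector bundles of fiber dimension at least two over a smooth base. The question without padding is not decided in general.
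\end{abstract}

\section{Introduction}

Rational parametrizations are a basic tool in algebraic geometry, number theory and geometric modeling. A rational variety has a dense open subset on which one can compute as in affine space. Usually, however, the parametrization misses or collapses a closed subset, and it provides no coordinates there.

A smooth variety looks like affine space at all of its points in the \'etale topology. It is thus natural to expect that the missing points of a smooth rational variety are reached by other parametrizations. Can every smooth rational variety be covered by Zariski open subsets of affine space? This was asked by Gromov \cite[3.5.E$'''$]{Gromov} in his work on the Oka principle, and was taken up in \cite{BHSV,BB}. Varieties with such a cover are called uniformly rational. Over $\mathbb{C}$ the answer is positive for curves and surfaces, by their classification.

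As for rationality itself, there is a stable form of the question: does the variety become uniformly rational after multiplication by some $\A^r$? The closest earlier result is due to Banecki \cite{Banecki}. It implies that a smooth rational variety is locally a \emph{retract} of an open subset of affine space. A retraction gives no product structure, and as far as we know the stable question was open even with $r$ allowed to depend on the variety. We answer it with $r=2$:
\[
X \text{ smooth and } X\times\A^2 \text{ rational}\quad\Longrightarrow\quad X\times\A^2\text{ uniformly rational}.
\]

The method is taken from the theory of invertible neural networks. To prove that coupling flows are universal, Lyu et al.\ \cite{Lyu}, building on \cite{Teshima}, change one coordinate at a time. They perform each change with a padded zero: the new value is written in the free slot, two slots are swapped, and the old value is erased by subtracting an approximation of it. With rational coefficients, these layers are birational \emph{exactly}, whatever the error of approximation. This suits Gromov's question, because a chart is a map that is both birational and \'etale. The architecture guarantees the first property, and the second can be obtained by approximation.

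This paper contributes the following.
\begin{itemize}
\item We prove the implication above over every infinite field (Thm.~\ref{main}). Hence stable rationality and stable uniform rationality coincide for smooth varieties (Cor.~\ref{stable}).
\item We extend it to smooth families over a discrete valuation ring, with charts that leave the parameter unchanged (Thm.~\ref{mainpara}).
\item We answer Gromov's original question for Zariski locally trivial fibrations whose fiber is uniformly rational of dimension at least two (Cor.~\ref{fibration}).
\end{itemize}

\section{Preliminary}\label{prelim}

This section fixes the notation, describes the layers, and reviews earlier work. Throughout, $k$ is an infinite field of any characteristic. A variety is an integral separated $k$-scheme of finite type, and all maps are defined over $k$. We let $X$ be a smooth variety of dimension $n\ge1$ with function field $K$. The results are trivial for $n=0$.

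\subsection{Local coordinates on smooth varieties}

{\bf Charts.} A chart of a $d$-dimensional variety is an open subset that is isomorphic to an open subset of $\A^d$.

{\bf Semi-local rings.} Let $S\subseteq X$ be a nonempty finite set of closed points contained in an affine open subset. We write $A\subseteq K$ for the ring of functions that are regular at all points of $S$. Its Jacobson radical $\rad\ne0$ consists of the functions vanishing on $S$. The module of differentials $\Omega_{A/k}$ is free of rank $n$.

{\bf Embeddings.} A tuple $\bm\xi\in K^m$ is \emph{generating} if $k(\bm\xi)=K$. A tuple $\bm\xi\in A^m$ is an \emph{embedding at $S$} if $A$ is a localization of $k[\bm\xi]$. For example, the coordinates of an affine neighborhood of $S$ form an embedding at $S$.

\subsection{Coupling flows with rational coefficients}

{\bf Zero-padding.} Let $\bm y=(y_1,\dots,y_r)$ be the coordinates of $\A^r$. The local ring of $X\times\A^r$ at the generic point of $X\times\{\bm 0\}$ is
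\[
\cO\triangleq K[\bm y]_{(\bm y)}=\{P/Q:\ P,Q\in K[\bm y],\ Q(\bm 0)=1\}.
\]

\begin{defi}(Padded systems.)
An $r$-padded system is a tuple $\bm w\in\cO^{n+r}$ such that $\cO$ is a localization of $k[\bm w]$. Its trace is the generating tuple $\bar{\bm w}\triangleq\bm w|_{\bm y=\bm 0}\in K^{n+r}$.
\end{defi}

Thus $\bm w$ is a birational map $X\times\A^r\dashrightarrow\A^{n+r}$ that is a local isomorphism at the generic point of $X\times\{\bm 0\}$.

{\bf Linear layers.} These replace $\bm w$ by $g\bm w$ with $g\in\mathrm{GL}_{n+r}(k)$. They include the permutations.

{\bf Single-coordinate layers.} These replace one entry $w_i$ by
\[
w_i+F(\bm w_{\ne i})/G(\bm w_{\ne i}),
\]
where $F,G$ are polynomials over $k$ in the other entries and $G(\bar{\bm w}_{\ne i})\ne0$. The element $G(\bm w_{\ne i})$ is a unit of $\cO$, and the layer does not change the ring $k[\bm w][1/G(\bm w_{\ne i})]$. Hence both kinds of layers take padded systems to padded systems.

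{\bf Affine coupling layers.} These are the rational analogues of the layers of \cite{Dinh}:
\begin{equation}\label{coupling}
(\bm u,\bm v)\longmapsto\big(\bm u,\ \sigma(\bm u)\,(\bm v-\Theta(\bm u))\big),
\end{equation}
where $\sigma\ne0$ and the entries of $\Theta$ are rational functions. They are birational, and in algebraic geometry they belong to the de Jonqui\`eres transformations.

\subsection{Different types of rationality and their relations}

\begin{defi}(Uniform rationality.)
A variety $Y$ is rational if it has a nonempty chart, and uniformly rational if it is covered by charts. It is stably rational (resp.\ stably uniformly rational) if $Y\times\A^r$ is rational (resp.\ uniformly rational) for some $r\ge0$.
\end{defi}

A stably uniformly rational variety is smooth and stably rational. A stably rational variety need not be rational \cite{BCSS}. It is always retract rational, which means that some dense open subset is a retract of an open subset of an affine space.

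\subsection{Related works for uniform rationality}

Three lines of work are relevant here.

{\bf Special classes of varieties.} Smooth toric varieties and flag varieties over $\mathbb{C}$ are uniformly rational. The property is preserved by blowing up a smooth center \cite{Gromov,BHSV,BB}. Bogomolov and B\"ohning \cite{BB} proved it for smooth rational cubic hypersurfaces, among other examples. Liendo and Petitjean \cite{LP} proved it for smooth rational varieties with a torus action of complexity at most one. A counterexample to Gromov's question was announced in \cite{Karzhemanov}, but the later papers \cite{AKZ,Banecki} treat the question as open. Nothing below depends on its status.

{\bf Weaker local properties.} Arzhantsev, Kaliman and Zaidenberg \cite{AKZ} showed that complete uniformly rational varieties are elliptic in Gromov's sense. Banecki \cite{Banecki} showed that a smooth retract rational variety over an infinite field is retract rational around every point, and deduced the ellipticity of smooth projective rational complex varieties. Cor.~\ref{stable} is the counterpart of his theorem for stable rationality. Both its hypothesis and its conclusion are stronger than his.

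{\bf Extra coordinates and projections.} Writing a new value before erasing the old one goes back at least to Klee \cite{Klee}. In algebraic geometry this device is used to compare embeddings \cite{Jelonek,Kaliman}, and Asanuma \cite{Asanuma} used extra variables to prove a stable structure theorem for affine fibrations. Mella and Polastri \cite{MP} proved that birational embeddings of codimension at least two are equivalent under Cremona transformations. Thm.~\ref{decomposition} is a form of their theorem. Lem.~\ref{projection} is a form of the presentation lemmas of Lindel, Ojanguren and Gabber (see \cite{Lindel,CHK}). We prove both in the generality that we need. The new step is Thm.~\ref{rescale}, which passes from the generic point to a prescribed point.

\section{Main results}

Section~\ref{nonpara} treats a single variety in two steps: 1) single-coordinate layers turn the trace of a $2$-padded system into an embedding at $S$; 2) a rescaling of the padding and one affine coupling layer turn such a system into a chart around $S\times\A^2$. Section~\ref{para} treats families.

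\subsection{Non-parametric cases}\label{nonpara}

We give the statements and the main ideas here. Full proofs are in Appendix~\ref{proofs}.

A rational parametrization of $X\times\A^2$ may behave arbitrarily badly over $S$. The first step repairs its restriction to the zero section.

\begin{theorem}\label{decomposition}
Suppose that $X\times\A^2$ is rational, and let $\bm\xi\in K^{n+1}$ be generating. Then there is a $2$-padded system with trace $(\bm\xi,0)$. It can be obtained from any $2$-padded system by linear layers and $n+2$ single-coordinate layers.
\end{theorem}
\begin{proof}[Sketch]
By the primitive element theorem, after a linear layer $n+1$ of the $n+2$ entries of the trace generate $K$. The remaining entry is then a free slot, which one layer can overwrite with any element of $K$. We insert the $\xi_i$ one at a time. See Appendix~\ref{proof-decomposition}.
\end{proof}

The resulting map is regular at $S$ only after restriction to $\bm y=\bm 0$. As a map on $X\times\A^2$ it may still have poles through $S\times\{\bm 0\}$. The second step removes them.

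\begin{theorem}\label{rescale}
Let $r\ge1$, and suppose that the trace of some $r$-padded system is an embedding at $S$. Then $S\times\A^r$ is contained in a chart of $X\times\A^r$.
\end{theorem}
\begin{proof}[Sketch]
Choose $h\in\rad$ so that all defects of the system along the zero section near $S$ lie over the divisor $h=0$. After a linear layer, the system is $(\bm u,\bm v)$ with trace $(\bm\psi,\bm\theta)$, where $\bm\psi$ is \'etale at $S$ and $\bm\theta$ agrees with a rational function $\Theta(\bm\psi)$ modulo any prescribed power of $h$. Shrinking the padding by a power of $h$ removes the poles, but collapses the fibers over $h=0$. A layer \eqref{coupling} erases $\bm\theta$ up to a small error and expands the fibers again. The result is birational, and it is \'etale along $S\times\A^r$. See Appendix~\ref{proof-rescale}.
\end{proof}

\begin{remark}
The order of the choices matters. The projection $\bm\psi$ has to be adapted to $h$, while $h$ depends on all the layers used so far. There is no circularity, because $\bm\psi$ is selected by a linear layer, which creates no new defects.
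\end{remark}

The two steps together give the main theorem.

\begin{theorem}\label{main}
Let $X$ be a smooth variety over an infinite field such that $X\times\A^2$ is rational. Then $X\times\A^2$ is uniformly rational. More precisely, for every finite set $S$ of closed points in an affine open subset of $X$, one chart contains $S\times\A^2$.
\end{theorem}
\begin{proof}
Take an embedding at $S$ with at least $n+1$ entries. Lem.~\ref{projection}(a), applied repeatedly, reduces it to an embedding $\bm\xi\in A^{n+1}$ at $S$. Thm.~\ref{decomposition} gives a $2$-padded system with trace $(\bm\xi,0)$, and Thm.~\ref{rescale} gives the chart. As $S$ varies, these charts contain all closed points of $X\times\A^2$, so they cover it.
\end{proof}

\begin{cor}\label{stable}
Let $X$ be smooth and $r\ge2$. Then $X\times\A^r$ is uniformly rational if and only if it is rational. In particular, a variety is stably uniformly rational if and only if it is smooth and stably rational.
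\end{cor}
\begin{proof}
Apply Thm.~\ref{main} to $X\times\A^{r-2}$.
\end{proof}

\begin{remark}\label{one}
The second padded coordinate is needed only in Thm.~\ref{decomposition}. That theorem fails with one padded coordinate, since rational plane curves need not be Cremona equivalent to a line. We do not know whether $X\times\A^1$ is uniformly rational for every smooth rational $X$.
\end{remark}

\subsection{Parametric cases}\label{para}

When $X$ varies with a parameter, one wants charts that preserve the parameter. Applying Thm.~\ref{main} to the total space does not give this, because the layers would mix the parameter with the other coordinates. We therefore place the parameter in the coefficients of the layers, as is done for diffeomorphisms in \cite{Lyu}.

Let $R$ be a discrete valuation ring with infinite residue field. It may be the local ring of a smooth curve, or it may have mixed characteristic. An \emph{$R$-chart} of an $R$-scheme is an open subset that is $R$-isomorphic to an open subset of some $\A^d_R$.

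\begin{theorem}\label{mainpara}
Let $X$ be an integral, separated, smooth $R$-scheme of finite type with integral closed fiber. If some $R$-chart of $X\times_R\A^2_R$ meets the closed fiber, then $X\times_R\A^2_R$ is covered by $R$-charts.
\end{theorem}
\begin{proof}[Sketch]
We replace $K$ by the local ring of $X$ at the generic point of the closed fiber. Both steps can then be carried out with denominators that do not vanish identically on that fiber. See Appendix~\ref{proof-para}.
\end{proof}

\section{Gromov's question for fibrations}

Many varieties already contain two coordinates that can serve as padding. For them no stabilization is necessary.

\begin{cor}\label{fibration}
Let $Y\to B$ be a Zariski locally trivial fibration over a smooth variety, whose fiber is uniformly rational of dimension $r\ge2$. If $Y$ is rational, then $Y$ is uniformly rational.
\end{cor}
\begin{proof}
The variety $Y$ is covered by open subsets $U\times V$, with $U\subseteq B$ and $V\subseteq\A^r$ open and nonempty. Each $U\times\A^r$ is birational to $Y$, so it is uniformly rational by Cor.~\ref{stable}. The same then holds for its open subset $U\times V$.
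\end{proof}

This applies to vector bundles, to their projective, Grassmann and flag bundles, and to torsors under split tori, whenever the fiber has dimension at least two. The base does not have to be rational.

Since one chart contains any finite set of fibers, we also obtain a homogeneity statement with no general position hypothesis.

\begin{cor}
Let $k$ be algebraically closed, let $X$ be smooth and quasi-projective, and suppose that $Y=X\times\A^2$ is rational. Let $(p_1,\dots,p_l)$ and $(q_1,\dots,q_l)$ each be a tuple of distinct closed points of $Y$. Then some birational self-map of $Y$ is a local isomorphism at every $p_i$ and sends $p_i$ to $q_i$.
\end{cor}
\begin{proof}
The images of the points in $X$ lie in an affine open subset, so by Thm.~\ref{main} all the points lie in one chart. The polynomial automorphisms of $\A^d$ act transitively on $l$-tuples of distinct points for $d\ge2$ (see, e.g., \cite{Kaliman}). Conjugate a suitable automorphism by the chart.
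\end{proof}

\section{Examples}

\subsection{Repairing a chart of the line}

The mechanism is already visible for $X=\A^1$ with coordinate $s$ and $S=\{0\}$, if we start from the bad coordinate $1/s$. One padded coordinate is enough here. Writing $s$ and then erasing $1/s$ gives
\[
\Big(y,\ \frac1s\Big)\longmapsto\Big(s+y,\ \frac1s\Big)\longmapsto\Big(s+y,\ \frac1s-\frac1{s+y}\Big).
\]
The trace is now $(s,0)$, but the map is still undefined at the origin. The substitution $y=s^2z$ turns it into
\[
(u,v)=\Big(s(1+sz),\ \frac{z}{1+sz}\Big),\qquad\text{with inverse}\qquad (s,z)=\Big(\frac{u}{1+uv},\ v(1+uv)\Big).
\]
This is an isomorphism from $\{1+sz\ne0\}$, which contains the whole line $s=0$, onto $\{1+uv\ne0\}$.

\subsection{Projective examples}

By Cor.~\ref{fibration}, $X\times\PP^2$ is uniformly rational for every smooth rational $X$. For instance, $X$ may be a moduli space of stable bundles of coprime rank and degree with fixed determinant on a complex curve of genus at least two, which is rational by \cite{KS}.

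There is also a smooth projective complex threefold $X$ that is not rational, but for which $X\times\PP^3$ is rational \cite{BCSS}. The sixfold $X\times\PP^3$ is then covered by charts, although $X$ has no nonempty chart. Thus stably uniformly rational varieties need not be rational.

\section{Conclusion}

We proved that two padded coordinates make every smooth rational variety over an infinite field uniformly rational. This settles the stable form of Gromov's question, and the same construction works in one-parameter families. It also answers the original question for a large class of fibrations. The general cases of one padded coordinate and of none are left open. Any obstruction in those cases must disappear after multiplication by $\A^2$.

\appendix

\section{Standard facts and generic projections}\label{facts}

We use three standard facts. For the last two, see \cite[\S17.11 and \S8.12]{EGA}.
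\begin{itemize}
\item[(F1)] A finitely generated field extension $K/L$ with $\Omega_{K/L}=0$ is finite and separable. If moreover $K=L(c',c'')$, then $K=L(c'-\lambda c'')$ for all but finitely many $\lambda\in L$.
\item[(F2)] A morphism from a smooth $R$-scheme to $\A^d_R$ is \'etale at a point if and only if the differentials of its components form a basis of the relative differentials there.
\item[(F3)] (Zariski's Main Theorem.) A separated, quasi-finite, birational morphism of finite type from an integral scheme to a normal integral Noetherian scheme is an open immersion.
\end{itemize}

The next lemma serves both the non-parametric and the parametric case. Let $R$ be either an infinite field, or a discrete valuation ring with uniformizer $\varpi$ and infinite residue field. Write $\kappa$ for the residue field. When $R$ is a field, $\kappa=R$, the closed and generic fibers coincide, and conditions involving $\varpi$ are to be ignored.

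\begin{lemma}\label{projection}
Let $A$ be the semi-local ring of an integral smooth affine $R$-scheme of relative dimension $n\ge0$ at a nonempty finite set $S$ of closed points of the closed fiber. Let $\bm\xi\in A^m$ be such that $A$ is a localization of $R[\bm\xi]$. For $\bm\lambda\in R^{m-1}$ put
\[
\bm\psi=(\xi_i-\lambda_i\xi_m)_{i<m},\qquad A_0=\{F(\bm\psi)/G(\bm\psi):\ F,G\in R[T_1,\dots,T_{m-1}],\ G(\bm\psi)\in A^\times\}.
\]
\begin{itemize}
\item[(a)] If $m\ge n+2$, then $A_0=A$ for some $\bm\lambda$.
\item[(b)] Let $m=n+1$. Let $h\ne0$ lie in the Jacobson radical of $A$, and suppose that no minimal prime of $hA$ contains $\varpi$. Then for some $\bm\lambda$, the differentials $d\psi_1,\dots,d\psi_n$ form a basis of $\Omega_{A/R}$, and $A=A_0+h^NA$ for all $N\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $B=R[\bm\xi]$ and $Y=\Spec B\subseteq\A^m_R$. Since $A$ is a localization of $B$, we may regard $S$ as a set of closed points of $Y$, at which $Y$ is smooth of relative dimension $n$.

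Let $I=0$ in case (a) and $I=h^NA\cap B$ in case (b), so that $IA=0$ or $IA=h^NA$ respectively. Let $Z=\Spec B/I$. The support of $Z$ contains $S$ and does not depend on $N$. Each of its irreducible components dominates $\Spec R$ and has generic fiber of dimension at most $m-2$. Hence the reduced closure $\overline Z\subseteq\PP^m_R$ is flat over $R$, and its closed fiber also has dimension at most $m-2$.

Let $\Sigma$ be the finite set of $\bar\kappa$-points of $Y$ lying over $S$. In the hyperplane at infinity $\PP^{m-1}_{\bar\kappa}$, consider
\begin{itemize}
\item[(i)] the points of $\overline Z_{\bar\kappa}$;
\item[(ii)] the directions of the lines joining some $s\in\Sigma$ to another point of $Z_{\bar\kappa}$;
\item[(iii)] the directions tangent to $Y_{\bar\kappa}$ at some $s\in\Sigma$.
\end{itemize}
The closure of each of these sets has dimension at most $m-2$. Since $\kappa$ is infinite, we can choose $\bm\lambda\in R^{m-1}$, independently of $N$, so that the reduction of the direction $[\bm\lambda:1]$ avoids all three. Let $\pi:\A^m_R\to\A^{m-1}_R$ be the projection along this direction, so that $\pi(\bm\xi)=\bm\psi$.

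By (i), the center of projection misses $\overline Z$ in the closed fiber. As $R$ is local, it misses $\overline Z$ altogether. Therefore $\pi$ is finite on $Z_{\mathrm{red}}$, and hence on $Z$. For $s\in\Sigma$, the geometric fiber of $\pi|_Z$ through $s$ is supported at $s$ by (ii), and it is reduced by (iii). So for each $q\in\pi(S)$, the fiber of $\pi|_Z$ over $q$ is $\Spec\kappa(q)$, and its only point belongs to $S$.

Let $C_0$ be the semi-local ring of $\A^{m-1}_R$ at $\pi(S)$, and let $C=(B/I)\otimes_{R[T_1,\dots,T_{m-1}]}C_0$. The map $C_0\to C$ is finite, and it is surjective modulo every maximal ideal of $C_0$. By Nakayama's lemma it is surjective. The ring $C$ is a localization of $B/I$ whose maximal ideals are exactly the points of $S$, so $C=A/IA$. The image of $C_0$ in $A$ is $A_0$. Hence $A=A_0+IA$.

Finally, in case (b), condition (iii) shows that $d\pi$ is bijective on the tangent space of $Y_{\bar\kappa}$ at each $s\in\Sigma$. Thus $d\psi_1,\dots,d\psi_n$ form a basis of $\Omega_{A/R}$.
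\end{proof}

\section{Proofs}\label{proofs}

\subsection{Proofs for non-parametric case}

\subsubsection{Proof for Theorem~\ref{decomposition}}\label{proof-decomposition}

\begin{proof}
We first check that a $2$-padded system exists. A nonempty chart of $X\times\A^2$ meets the generic fiber $\A^2_K$ of the projection to $X$ in a nonempty open set. Since $k$ is infinite, this open set contains a point of $k^2$. After a translation of $\bm y$, that point is $\bm 0$. The coordinates of the chart then form a $2$-padded system.

Now take any $2$-padded system. The differentials of a generating tuple span the $n$-dimensional space $\Omega_{K/k}$. After renumbering, which a final permutation undoes, we may assume that $d\xi_1,\dots,d\xi_n$ form a basis. Suppose that for some $0\le i\le n$ we have reached a system with trace
\[
(\xi_1,\dots,\xi_i,\ c_1,\dots,c_{n+2-i}).
\]
This holds at the start with $i=0$.

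The trace is generating and $d\xi_1,\dots,d\xi_i$ are independent. So we can permute the $c_j$ in such a way that the differentials of
\[
\bm t=(\xi_1,\dots,\xi_i,c_1,\dots,c_{n-i})
\]
form a basis of $\Omega_{K/k}$. Write the trace as $(\bm t,c',c'')$. By (F1) with $L=k(\bm t)$, there is $\lambda\in k$ such that $K=k(\bm t,c'-\lambda c'')$. A linear layer changes the trace to $(\bm t,c'-\lambda c'',c'')$.

The first $n+1$ entries now generate $K$. Hence $\xi_{i+1}-c''$ is a quotient of two polynomials in these entries, with nonzero denominator. The corresponding single-coordinate layer replaces the last entry of the trace by $\xi_{i+1}$. A permutation completes the step from $i$ to $i+1$.

After $n+1$ steps the trace is $(\bm\xi,c)$ for some $c\in K=k(\bm\xi)$. One more single-coordinate layer replaces $c$ by $0$.
\end{proof}

\subsubsection{Proof for Theorem~\ref{rescale}}\label{proof-rescale}

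\begin{proof}
Let $\bm w$ be the given system. By Lem.~\ref{projection}(a), applied $r-1$ times, we may assume after a linear layer that the first $n+1$ entries of $\bar{\bm w}\in A^{n+r}$ already form an embedding at $S$.

{\bf Step 1: choosing the divisor.} Write
\[
w_i=P_i/Q,\qquad P_i,Q\in K[\bm y],\qquad Q(\bm 0)=1,\qquad P_i(\bm 0)=\bar w_i\in A.
\]
Fix a generator $\omega$ of $\bigwedge^n\Omega_{A/k}$. The ring $\cO$ is a localization of $k[\bm w]$, so the $dw_i$ generate $\Omega_{\cO/k}$, which is free of rank $n+r$. Therefore
\[
dw_1\wedge\dots\wedge dw_{n+r}=\Delta\cdot\omega\wedge dy_1\wedge\dots\wedge dy_r\qquad\text{with }\Delta\in\cO^\times.
\]
Choose $0\ne h\in\rad$ such that $A[1/h]$ contains $\Delta(\bm 0)$, its inverse, and all coefficients of $Q$ and of the $P_i$. These properties of $h$ are preserved by linear layers.

{\bf Step 2: choosing the projection.} Apply Lem.~\ref{projection}(b) to $h$ and the first $n+1$ entries of the trace. After the corresponding linear layer, we can write $\bm w=(\bm u,\bm v)$ with trace $(\bm\psi,\bm\theta)\in A^n\times A^r$, where $d\psi_1,\dots,d\psi_n$ form a basis of $\Omega_{A/k}$ and
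\begin{equation}\label{dense}
A=A_0+h^NA\qquad\text{for all }N\ge1.
\end{equation}
Let $\partial_1,\dots,\partial_n$ be the derivations of $A$ dual to this basis, and let $\partial\bm\theta$ be the $r\times n$ matrix $(\partial_j\theta_i)$. Put
\[
E=\frac{\partial\bm u}{\partial\bm y}\Big|_{\bm y=\bm 0},\qquad E'=\frac{\partial\bm v}{\partial\bm y}\Big|_{\bm y=\bm 0},\qquad J=E'-(\partial\bm\theta)E.
\]
These matrices have entries in $A[1/h]$. At $\bm y=\bm 0$, the Jacobian matrix of $(\bm u,\bm v)$ with respect to $(\bm\psi,\bm y)$ is
\[
\begin{pmatrix}I_n&E\\ \partial\bm\theta&E'\end{pmatrix}.
\]
Its determinant equals $\det J$, and it also equals $\Delta(\bm 0)$ times a unit of $A$. Hence $J\in\mathrm{GL}_r(A[1/h])$.

{\bf Step 3: shrinking the padding.} Substitute $\bm y=h^eJ^{-1}\bm y'$ with $e\ge1$. The constant terms of $P_i$ and $Q$ lie in $A$ and do not change. For $e$ large, all their other coefficients lie in $A$ as well. The substitution multiplies $E$, $E'$ and $J$ on the right by $h^eJ^{-1}$. Renaming $\bm y'$ as $\bm y$, we therefore have
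\begin{equation}\label{normal}
P_i,Q\in A[\bm y],\qquad Q(\bm 0)=1,\qquad E'-(\partial\bm\theta)E=h^eI_r,
\end{equation}
and the new matrices $E,E'$ have entries in $A$.

Put $M=e+2\ge3$ and substitute $\bm y=h^M\bm z$. Both substitutions are invertible over $K$, so
\begin{equation}\label{field}
k(\bm u,\bm v)=K(\bm z).
\end{equation}
We construct the chart on the copy of $X\times\A^r$ whose padded coordinates are $\bm z$.

Let $\Lambda$ be the localization of $A[\bm z]$ at the multiplicative set $1+hA[\bm z]$. An element of $\Lambda$ that is congruent to a unit modulo $h\Lambda$ is itself a unit. Since $h$ vanishes on $S$, every element of $\Lambda$ is regular at every point of $S\times\A^r$. By \eqref{normal}, $Q(h^M\bm z)$ is a unit of $\Lambda$. So the entries of $\bm u$ and $\bm v$ lie in $\Lambda$, and
\begin{equation}\label{expand}
\bm u\equiv\bm\psi+h^ME\bm z,\qquad \bm v\equiv\bm\theta+h^ME'\bm z\pmod{h^{2M}\Lambda}.
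\end{equation}

{\bf Step 4: the affine coupling layer.} By \eqref{dense}, there are rational functions $\Theta=(\Theta_1,\dots,\Theta_r)$ and $H$ in $n$ variables over $k$, whose denominators evaluated at $\bm\psi$ are units of $A$, such that
\[
\Theta(\bm\psi)\equiv\bm\theta\pmod{h^{2M}A},\qquad H(\bm\psi)\equiv h\pmod{h^3A}.
\]
Applying the $\partial_j$ to the first congruence gives $(D\Theta)(\bm\psi)\equiv\partial\bm\theta$ modulo $h^{2M-1}A$, and hence modulo $h^MA$.

Since $\bm u\equiv\bm\psi$ modulo $h^M\Lambda$, the denominators evaluated at $\bm u$ are units of $\Lambda$. The first-order Taylor formula and \eqref{expand} give
\[
\Theta(\bm u)\equiv\Theta(\bm\psi)+(D\Theta)(\bm\psi)(\bm u-\bm\psi)\equiv\bm\theta+h^M(\partial\bm\theta)E\bm z\pmod{h^{2M}\Lambda}.
\]
Subtracting this from $\bm v$, and using \eqref{normal} and $2M=M+e+2$, we obtain
\[
\bm v-\Theta(\bm u)\equiv h^{M+e}\bm z\pmod{h^{M+e+2}\Lambda}.
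\]
Since $M\ge3$, we also have $H(\bm u)\equiv H(\bm\psi)\equiv h$ modulo $h^3\Lambda$. That is, $H(\bm u)\in h(1+h^2\Lambda)$. Hence
\[
\bm v'\triangleq\frac{\bm v-\Theta(\bm u)}{H(\bm u)^{M+e}}
\]
has entries in $\Lambda$, and
\begin{equation}\label{close}
(\bm u,\bm v')\equiv(\bm\psi,\bm z)\pmod{h^2\Lambda}.
\end{equation}

{\bf Step 5: the chart.} Consider $\Gamma=(\bm u,\bm v'):X\times\A^r\dashrightarrow\A^{n+r}$. By \eqref{field}, $k(\bm u,\bm v')=k(\bm u,\bm v)=K(\bm z)$, so $\Gamma$ is birational.

Let $p$ be any point of $S\times\A^r$. The map $\Gamma$ is regular at $p$. For $a\in\Lambda$, the form $d(h^2a)=2ha\,dh+h^2da$ vanishes at $p$. By \eqref{close}, the components of $\Gamma$ therefore have the same differentials at $p$ as those of $(\bm\psi,\bm z)$, and these form a basis. By (F2), $\Gamma$ is \'etale at $p$.

The open set $W$ on which $\Gamma$ is regular and \'etale thus contains $S\times\A^r$. By (F3), $\Gamma|_W$ is an open immersion, so $W$ is a chart.
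\end{proof}

\subsection{Proofs for parametric case}

\subsubsection{Proof for Theorem~\ref{mainpara}}\label{proof-para}

\begin{proof}
Let $n$ be the relative dimension of $X$. If $n=0$, then $X\to\Spec R$ is \'etale, surjective and birational, hence an isomorphism. So assume $n\ge1$.

The generic fiber of $X\times_R\A^2_R$ is rational over the infinite field $\operatorname{Frac}R$. By Thm.~\ref{main} it is covered by charts. These are $R$-charts, because the generic point of $\Spec R$ is open. It remains to find an $R$-chart containing $\{x\}\times\A^2$ for each closed point $x$ of the closed fiber.

Let $A=\cO_{X,x}$, with maximal ideal $\rad$. The ideal $\varpi A$ is prime. In the definitions of Section~\ref{prelim}, replace
\[
k\ \text{ by }\ R,\qquad K\ \text{ by }\ \mathcal K=A_{\varpi A},\qquad \cO\ \text{ by }\ \mathcal K[\bm y]_{(\varpi,\bm y)}.
\]
A tuple $\bm a$ is now called generating if $\mathcal K$ is a localization of $R[\bm a]$. In a single-coordinate layer we require $G(\bar{\bm w}_{\ne i})\in\mathcal K^\times$. As before, layers preserve padded systems, and traces are generating.

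{\bf The starting data.} The given $R$-chart meets the affine plane over the residue field of $\mathcal K$ in a nonempty open set. This set contains a point of $\kappa^2$. Translating $\bm y$ by a lift of that point to $R^2$ gives a $2$-padded system. Lem.~\ref{projection}(a) gives an embedding $\bm\xi\in A^{n+1}$ at $x$.

{\bf The decomposition.} The module $\Omega_{\mathcal K/R}$ is free of rank $n$ over a local ring. So the bases in Appendix~\ref{proof-decomposition} can be selected in the same way, by working modulo $\varpi$. Only the use of (F1) has to be replaced.

Suppose that the trace is $(\bm t,c',c'')$ and that the $dt_j$ form a basis. By (F2), $\bm t$ is \'etale at the generic point of the closed fiber. Thus $R'=R[\bm t]_{(\varpi)}\subseteq\mathcal K$ is a discrete valuation ring with infinite residue field, and $\mathcal K$ is the local ring of an integral \'etale affine $R'$-scheme at a point of its closed fiber. Moreover, $\mathcal K$ is a localization of $R'[c',c'']$.

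Lem.~\ref{projection}(a) over $R'$, with relative dimension $0$ and $m=2$, gives $\lambda\in R'$ such that $(\bm t,c'-\lambda c'')$ is generating. The element $\lambda$ is a rational function of $\bm t$ whose denominator is a unit of $\mathcal K$. Hence replacing $c'$ by $c'-\lambda c''$ is effected by a single-coordinate layer. The rest of the induction is unchanged, and it yields a system with trace $(\bm\xi,0)$.

{\bf The rescaling.} In Step~1 of Appendix~\ref{proof-rescale}, the coefficients of $P_i,Q$ and the elements $\Delta(\bm 0)^{\pm1}$ now lie in $A_{\varpi A}$. Since $n\ge1$, we have $\rad\not\subseteq\varpi A$. So $h$ can be chosen in $\rad\setminus\varpi A$. The minimal primes of $hA$ have height one and differ from $\varpi A$, so none of them contains $\varpi$. Hence Lem.~\ref{projection}(b) applies.

Steps 2--4 now hold as written, with differentials over $R$, with $\Theta$ and $H$ quotients of polynomials over $R$, and with \eqref{field} read as an equality of fraction fields. They give a birational $R$-map to $\A^{n+2}_R$ that satisfies \eqref{close}. As in Step~5, it is \'etale along $\{x\}\times\A^2$. Since $\A^{n+2}_R$ is normal, (F3) provides the required $R$-chart.
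\end{proof}

\end{document}
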